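# Divergence of Monge–Kantorovich sample quantiles of bounded distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Monge–Kantorovich quantiles, taken with respect to the uniform law on a convex body, for i.i.d. samples from an arbitrary compactly supported distribution. In the plane we show that almost surely, at all interior levels simultaneously, the convex hull of the limit points of the sample quantile is the population quantile set. Hence the sample quantile converges if the population quantile is a single point, and diverges otherwise. In every dimension $d\ge3$ this dichotomy fails: the population quantile can be a segment while the sample quantile converges almost surely to one of its ends. The planar result rests on an estimate that needs no regularity. Over all distributions on a fixed compact subset of the plane, the expected uniform error of the empirical Brenier potential, modulo constants, is $O(n^{-1/2}\log^* n)$.

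## 1 Introduction

For a distribution function $F$ on the line and $0<p<1$, the $p$-quantiles fill the interval between
$$lq_F(p)=\inf\{x:F(x)\ge p\}\quad\text{and}\quad rq_F(p)=\inf\{x:F(x)>p\}.$$
Hosseini [13] proved that sample quantiles almost surely have lower limit $lq_F(p)$ and upper limit $rq_F(p)$. Uniqueness of the quantile is therefore necessary, as well as sufficient, for their convergence.

In $\mathbb R^d$, quantiles can be defined by optimal transport [2, 9, 12]. Let $\rho$ be the uniform law on a convex body $\Omega$. For a compactly supported probability measure $\mu$ there is a convex function $\varphi_\mu$ on $\Omega$, the Brenier potential, whose gradient carries $\rho$ to $\mu$. The *quantile set* at a level $u\in\operatorname{int}\Omega$ is
$$Q_\mu(u)=\partial\varphi_\mu(u).$$
For $\Omega=[0,1]$ this is the interval above. A *sample quantile* is any $q_n\in Q_{P_n}(u)$, where $P_n$ is the empirical measure of an i.i.d. sample from $P$. As on the line, gaps and holes in the support of $P$ produce quantile sets with more than one point.

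Section 2 determines the dimensions in which Hosseini's theorem holds for all compactly supported $P$. For $d=2$, Theorem 2.5 shows that almost surely, for all $u$, all choices of $q_n$ and all directions $e$,
$$\liminf_n e\cdot q_n=\min_{y\in Q_P(u)}e\cdot y,\qquad \limsup_n e\cdot q_n=\max_{y\in Q_P(u)}e\cdot y .$$
For each $d\ge3$ it gives a distribution whose sample quantiles converge at a level where the population quantile is not unique.

Consistency at levels with a unique quantile is well understood [2, 9, 12]. Graphical convergence [16] places all limit points inside $Q_P(u)$, but does not say which ones occur. For finitely supported $P$, the fluctuations are described by central limit theorems [3, 15].

For general $P$, the obstacle is that a bias might hold the empirical discontinuity on one side of $u$ forever. To exclude this we need the potential in the uniform norm, with an error smaller than $\sqrt{(\log\log n)/n}$. The closest result we know is that of González-Sanz, Mordant and Sheng [10]. They obtain the rate $n^{-1/2}$ in $L^1$ for $d\le3$, assuming a smooth, strongly convex potential, which rules out non-unique quantiles. The stability inequalities for arbitrary targets in [4, 14] control $L^2$ norms by $W_1^{1/2}$ or $W_2$, and give only $n^{-1/4}$ even for two atoms.

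Theorem 2.6 gives the uniform rate $n^{-1/2}\log^*n$ for every compactly supported planar distribution. Here $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$. Two atoms show that this rate is optimal up to the factor $\log^* n$.

The proof starts from a deterministic fact: planar dual potentials are Lipschitz from the Hellinger distance to $C^{1/2}$. We then show that the trace of their second derivative over $r$ directions grows only like $\log^3r$. Revealing the observations along diffusions turns this into a bound on the bias, and reduces a sample of size $N$ to one of size $(\log N)^{O(1)}$. Divergence follows by a change of measure.

Several tools are borrowed. The integration by parts comes from pluripotential theory; see [1] for its use in optimal transport. The determinant estimates are of Alexandrov and Miranda–Talenti type. The diffusion argument is in the spirit of stochastic localization [6], and the change of measure solves an equation of Aubin–Yau type.

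We do not treat unbounded distributions or non-uniform reference laws, such as the spherical uniform law of [12].

## 2 Limit theory

We begin with notation and four known results. By scaling, assume that $\Omega$ has volume $1$, and let $\sigma(y)=\max_{u\in\Omega}u\cdot y$. We write $\operatorname{osc}f=\sup f-\inf f$, and identify absolutely continuous measures with their densities.

**Definition 2.1.** The *dual potential* of $\mu$ is
$$\psi_\mu(y)=\max_{u\in\Omega}\,(u\cdot y-\varphi_\mu(u)),\qquad y\in\mathbb R^d.$$
The class $\mathcal C$ consists of the convex functions $\psi$ on $\mathbb R^d$ for which $\psi-\sigma$ is bounded. The *Monge–Ampère measure* of a convex function is $\mathrm{MA}(\psi)(E)=|\partial\psi(E)|$. For $\psi\in\mathcal C$ it is a probability measure.

**Theorem 2.1** (Brenier's theorem and stability; see [8, 18]). *Let $\mu$ have compact support. Up to a constant, $\psi_\mu$ is the unique $\psi\in\mathcal C$ with $\mathrm{MA}(\psi)=\mu$. The set $Q_\mu(u)$ is the set of minimizers of $\psi_\mu(y)-u\cdot y$, and is the convex hull of the minimizers in $\operatorname{supp}\mu$. If measures on a fixed compact set converge weakly and the bodies $\Omega$ converge, then the dual potentials converge locally uniformly modulo constants.*

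**Theorem 2.2** (Comparison principle; see [8]). *Let $\psi,\chi$ be convex on $\mathbb R^d$ and let $U$ be bounded and open. If $\psi\le\chi$ on $\partial U$ and $\mathrm{MA}(\psi)\ge\mathrm{MA}(\chi)$ in $U$, then $\psi\le\chi$ in $U$.*

**Theorem 2.3** (Regularity [5, 17]). *Let $\Omega\subset\mathbb R^2$ be smooth and uniformly convex, and let $\mu$ be a smooth positive probability density on a closed disk $D$. Then $\psi_\mu$ is smooth on $D$ and $\det D^2\psi_\mu=\mu$ there.*

In this setting $\psi_\mu$, modulo constants, depends smoothly on $\mu$. This is the implicit function theorem, since the linearized problem is oblique with only constants in its kernel.

**Theorem 2.4** (Delalande and Mérigot [4, Theorem 2.1]). *Let $\mu_0,\mu_1$ be probability measures on a compact set $S$, and let $w=\psi_{\mu_1}-\psi_{\mu_0}$. Then*
$$\operatorname{Var}_{\mu_0}(w)\le C(\Omega,S)\Big|\int w\,d(\mu_1-\mu_0)\Big|.$$

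We can now state the main result.

**Theorem 2.5** (Convergence and divergence). *Let $X_1,X_2,\dots$ be i.i.d. with a compactly supported law $P$ on $\mathbb R^d$.*

*a) Almost surely, for every $u\in\operatorname{int}\Omega$, every sequence $q_n\in Q_{P_n}(u)$ is bounded and has all its limit points in $Q_P(u)$.*

*b) Let $d=2$. Almost surely, for every $u\in\operatorname{int}\Omega$ and every such sequence, the convex hull of the limit points equals $Q_P(u)$. In particular, every extreme point of $Q_P(u)$ is a limit point, and $q_n$ converges if and only if $Q_P(u)$ is a single point.*

*c) Let $d\ge3$. For every $\Omega$ and $u\in\operatorname{int}\Omega$ there is a compactly supported $P$ such that $Q_P(u)$ is the segment $[-e_1,e_1]$, and yet almost surely every such sequence converges to $e_1$.*

**Proof of a).** This part is known [16]. The $q_n$ lie in the convex hull of $\operatorname{supp}P$. Almost surely $P_n\to P$ weakly, so $\psi_{P_n}\to\psi_P$ locally uniformly modulo constants, and limits of minimizers are minimizers. ∎

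Parts b) and c) are proved at the end of the section. The main ingredient of b) is the following theorem.

**Theorem 2.6** (Uniform rate in the plane). *Let $d=2$, let $S$ be compact, and let $1\le N\le n$. Let $\beta$ be a measure on $S$ of mass $1-N/n$, and let $X_1,\dots,X_N$ be i.i.d. with any law $\nu$ on $S$. Then*
$$\mathbb E\operatorname{osc}\Big(\psi_{\beta+\frac1n\sum_j\delta_{X_j}}-\psi_{\beta+\frac Nn\nu}\Big)\le C(\Omega,S)\,\frac{1+\log^*N}{\sqrt n}.$$

Conjugation does not increase uniform distances, so the same bound holds for the Brenier potentials. The case $N=n$ concerns the empirical measure itself.

To prove Theorem 2.6 we may translate and scale so that $S=[0,1]^2$. Fix a closed disk $D$ containing $S$ in its interior. A *regular measure* is a smooth positive probability density on $D$. Until the last step of the proof, $\Omega$ is smooth and uniformly convex. The constants implied by $\lesssim$ depend only on its inradius and diameter.

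We start with deterministic estimates.

**Lemma 2.1.** *If two compactly supported probability measures $\mu_0,\mu_1$ agree outside a nonempty compact set $E$, then $w=\psi_{\mu_1}-\psi_{\mu_0}$ attains its supremum and infimum on $E$. This holds for every $\Omega$.*

**Proof.** Let $c=\max_Ew$ and $\chi=\max(\psi_{\mu_0},\psi_{\mu_1}-c)\in\mathcal C$. We have $\partial\chi\supset\partial\psi_{\mu_0}$ on $\{w\le c\}$. We have $\partial\chi\supset\partial\psi_{\mu_1}$ on $\{w>c\}$, where $\mu_1=\mu_0$. Thus $\mathrm{MA}(\chi)\ge\mu_0$, with equality because both have mass $1$. So $\chi-\psi_{\mu_0}$ is constant, and it vanishes on $E$. Hence $w\le c$. For the infimum, exchange the measures. ∎

For $\psi,\chi\in\mathcal C$, define
$$\mathrm{MA}(\psi,\chi)=2\,\mathrm{MA}\big(\tfrac{\psi+\chi}2\big)-\tfrac12\mathrm{MA}(\psi)-\tfrac12\mathrm{MA}(\chi).$$
Where both functions are smooth, its density is
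$$\tfrac12\operatorname{cof}(D^2\psi):D^2\chi\ \ge\ \sqrt{\det D^2\psi\,\det D^2\chi}.\tag{1}$$
Mollification preserves $\mathcal C$. The mollified functions converge uniformly, and their Monge–Ampère measures converge weakly. Hence $\mathrm{MA}(\psi,\chi)$ is a probability measure, affine in each argument. We extend it bilinearly to *differences* of elements of $\mathcal C$. It has total mass zero when one argument is a difference.

**Lemma 2.2.** *Let $f,g$ be differences, and let $\chi$ be a difference or an element of $\mathcal C$. Then*
$$\int f\,d\mathrm{MA}(\chi,g)=\int g\,d\mathrm{MA}(\chi,f).$$
*When all the convex functions involved are smooth, both sides equal $-\frac12\int\operatorname{cof}(D^2\chi)\nabla f\cdot\nabla g$.*

**Proof.** By linearity and mollification, assume smoothness and $\chi\in\mathcal C$. The matrix $a=\frac12\operatorname{cof}D^2\chi$ is nonnegative and divergence free. The function $\operatorname{div}(a\nabla g)$ is the density of $\mathrm{MA}(\chi,g)$, so it is integrable.

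Since $\nabla\chi$ is bounded, $\int_{|y|\le2r}\Delta\chi=O(r)$. A standard cutoff $\zeta_r$ at radius $r$ therefore satisfies $\int a\nabla\zeta_r\cdot\nabla\zeta_r=O(1/r)$. Testing with $\zeta_r^2g$ and using Cauchy–Schwarz and the boundedness of $g$ gives $\int a\nabla g\cdot\nabla g<\infty$. Now test with $\zeta_rf$ and let $r\to\infty$. ∎

Write $H(\mu_0,\mu_1)=\|\sqrt{\mu_0}-\sqrt{\mu_1}\|_2$, so that $H^2\le\|\mu_0-\mu_1\|_1\le2H$.

**Lemma 2.3.** *Let $\mu_0,\mu_1$ be regular, $H=H(\mu_0,\mu_1)$ and $w=\psi_{\mu_1}-\psi_{\mu_0}$. Then $\|\mathrm{MA}(w,w)\|_{TV}\le2H^2$, $\operatorname{osc}w\lesssim H$, and*
$$|w(x)-w(x')|\lesssim H\,|x-x'|^{1/2}\qquad(x,x'\in D).$$

**Proof.** By (1),
$$\mathrm{MA}(w,w)=\mu_0+\mu_1-2\,\mathrm{MA}(\psi_{\mu_0},\psi_{\mu_1})\le(\sqrt{\mu_0}-\sqrt{\mu_1})^2.$$
The left side has total mass zero, which gives the first claim.

Translate $\Omega$ so that a largest inscribed disk, of radius $c$, is centered at $0$. Let $B\supset D$ be a fixed axis-parallel square, and let $x,x'\in B$ lie on the line $y_2=t$. Put
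$$\chi=\max\big(\sigma,\ c|y_2-t|+C_0\big)\in\mathcal C,\qquad C_0=1+\max_B\sigma.$$
Near $B$ the second term is the larger, so there $\operatorname{cof}D^2\chi=\operatorname{diag}(2c\,\delta_{\{y_2=t\}},0)$. Apply Lemma 2.2 to mollifications, use Cauchy–Schwarz along horizontal segments, and pass to the limit. This gives
$$c\,\frac{|w(x)-w(x')|^2}{|x-x'|}\le-\int w\,d\mathrm{MA}(\chi,w).$$

Let $\bar\psi=(\psi_{\mu_0}+\psi_{\mu_1})/2$, so that $\mathrm{MA}(\bar\psi,w)=(\mu_1-\mu_0)/2$. By Lemma 2.2 the right side equals
$$-\frac12\int w\,d(\mu_1-\mu_0)-\int(\chi-\bar\psi)\,d\mathrm{MA}(w,w).$$
We have $\operatorname{osc}(\chi-\bar\psi)\lesssim1$, because $\operatorname{osc}(\psi_{\mu_i}-\sigma)\le\operatorname{osc}\varphi_{\mu_i}\lesssim1$. Vertical lines are treated in the same way. Therefore
$$|w(x)-w(x')|^2\lesssim|x-x'|\,(H\operatorname{osc}w+H^2)\qquad(x,x'\in B).$$
By Lemma 2.1, $\operatorname{osc}w=\operatorname{osc}_Bw$. It follows that $\operatorname{osc}w\lesssim H$, and then the Hölder bound follows. ∎

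A *direction* is a smooth function on $D$ with integral zero. For a regular $\mu$ and directions $h,\alpha$, put
$$\|h\|_\mu^2=\int\frac{h^2}\mu,\qquad f_h=\frac d{d\varepsilon}\Big|_{0}\psi_{\mu+\varepsilon h},\qquad\Gamma_\alpha(h)=\frac{d^2}{d\varepsilon^2}\Big|_{0}\int\psi_{\mu+\varepsilon h}\,\alpha .$$
The function $f_h$ is defined on $D$ modulo constants and is linear in $h$, while $\Gamma_\alpha$ is a quadratic form. Differentiating the equation in Theorem 2.3 and the conclusions of Lemmas 2.1 and 2.3 gives
$$\operatorname{cof}(D^2\psi_\mu):D^2f_h=h,\qquad\operatorname{osc}f_h=\operatorname{osc}_{\operatorname{supp}h}f_h,\qquad|f_h(x)-f_h(x')|\lesssim\|h\|_\mu|x-x'|^{1/2}.\tag{2}$$

**Lemma 2.4.** *We have $\int f_h\,\alpha=\int f_\alpha\,h$ and $|\Gamma_\alpha(h)|\lesssim\operatorname{osc}(f_h)\,\|h\|_\mu\|\alpha\|_\mu$.*

**Proof.** For regular $\mu_1,\mu_2$, let $w=\psi_{\mu_1}-\psi_\mu$ and $g=\psi_{\mu_2}-\psi_\mu$. Then $\mu_1-\mu=2\,\mathrm{MA}(\psi_\mu,w)+\mathrm{MA}(w,w)$, and likewise for $g$. By Lemma 2.2,
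$$\int w\,d(\mu_2-\mu)-\int g\,d(\mu_1-\mu)=\int w\,d\big(\mathrm{MA}(g,g)-\mathrm{MA}(g,w)\big).$$
Apply Lemma 2.3 to $w$, $g$ and $w-g$, and polarize. The right side is then at most $C\operatorname{osc}(w)\,(H(\mu,\mu_1)^2+H(\mu,\mu_2)^2)$ in absolute value.

Take $\mu_1=\mu\pm\varepsilon h$ and $\mu_2=\mu+\varepsilon t\alpha$ with $t>0$. The terms of order $\varepsilon^2$ give the first claim. Adding the identities for the two signs cancels the integral of $g$, and the terms of order $\varepsilon^3$ give
$$t\,|\Gamma_\alpha(h)|\lesssim\operatorname{osc}(f_h)\,(\|h\|_\mu^2+t^2\|\alpha\|_\mu^2).$$
Optimize in $t$. ∎

**Lemma 2.5.** *Let $\mu$ be regular. For each integer $l\ge0$, the space of directions supported in $S$ has a subspace $V_l$ of codimension $O((l+1)4^l)$ on which*
$$\operatorname{osc}f_h\lesssim(l+1)2^{-l}\|h\|_\mu .$$

**Proof.** Let $a=\operatorname{cof}D^2\psi_\mu$, so that $\det a=\mu$. For a dyadic square $R\subset S$ of side $\ell$, let $g=g_R$ solve $a:D^2g=h$ in $R$ with zero boundary values. Since $R$ is convex, $g\in H^2\cap H_0^1$ [11, Theorem 3.2.1.2].

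For a finite sine series $g$ on $R$, integration by parts gives $\int_R\det D^2g=0$. It also shows that $J(t)=\int(\partial_1g)^2(s,t)\,ds$ satisfies
$$J''(t)=-2\int\det D^2g(s,t)\,ds .$$
Since $J$ vanishes at both ends, $J\le\ell\int_R|\det D^2g|$. This bound and the vanishing of $\int_R\det D^2g$ extend to $H^2\cap H_0^1$ by density.

For our solution, $4\mu\det D^2g\le(a:D^2g)^2=h^2$. Hence $\int_R|\det D^2g|\le\frac12\|h\|_\mu^2$. So, along horizontal and vertical lines,
$$|g_R(x)-g_R(x')|\lesssim(\ell\,|x-x'|)^{1/2}\|h\|_\mu.\tag{3}$$

Let $\varepsilon=2^{-l}$. Define $V_l$ by the following linear conditions on $h$:

- $f_h$ is constant on an $\varepsilon^2$-net of $\partial S$;
- for each dyadic $R$ of side $\ell>\varepsilon$, the function $g_R$ vanishes on an $(\varepsilon^2/\ell)$-net of each of the two segments that cut $R$ into its four children.

The first requirement takes $O(\varepsilon^{-2})$ conditions. The second takes $\ell^{-2}\cdot O(\ell^2/\varepsilon^2)$ conditions at each of $l$ scales.

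Let $h\in V_l$ with $\|h\|_\mu=1$. The function $f_h-g_S$ solves the homogeneous equation, so by (2) and the maximum principle its oscillation on $S$ is $O(\varepsilon)$. In the same way, (3) gives $|g_R-g_{R'}|\lesssim\varepsilon$ on each child $R'$ of a square $R$ of side greater than $\varepsilon$. If $R$ has side $\varepsilon$, then (3) gives $|g_R|\lesssim\varepsilon$. Summing along a chain of squares yields $\operatorname{osc}_Sf_h\lesssim(l+1)\varepsilon$, and (2) finishes the proof. ∎

**Lemma 2.6.** *Let $A$ be a linear map of rank at most $r$ from a Euclidean space to directions supported in $S$, with $\|A\zeta\|_\mu\le|\zeta|$. If $Z$ is standard Gaussian, then*
$$|\mathbb E\,\Gamma_\alpha(AZ)|\lesssim\log^3(r+2)\,\|\alpha\|_\mu.$$

**Proof.** We may assume that the domain has dimension at most $r$. By (2) we may take $V_0$ to be the whole space, and by taking intersections we may assume that the $V_l$ decrease. Let $Z_l$ be the projection of $Z$ onto $A^{-1}V_l\ominus A^{-1}V_{l+1}$. These projections and the projection onto $\bigcap_lA^{-1}V_l$ are independent and centered. On that intersection $\Gamma_\alpha\circ A$ vanishes, by Lemma 2.4. Thus
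$$\mathbb E\,\Gamma_\alpha(AZ)=\sum_l\mathbb E\,\Gamma_\alpha(AZ_l),\qquad\mathbb E|Z_l|^2\lesssim\min\big(r,(l+1)4^l\big).$$

The Gaussian field $f_{AZ_l}$ has increments with standard deviation at most $C\min((l+1)2^{-l},|x-x'|^{1/2})$. Dudley's entropy bound gives
$$\|\operatorname{osc}f_{AZ_l}\|_{L^2}\lesssim(l+1)^{3/2}2^{-l}.$$
By Lemma 2.4 and Cauchy–Schwarz, the sum is bounded in absolute value by a constant times
$$\|\alpha\|_\mu\sum_l(l+1)^{3/2}2^{-l}\min\big(\sqrt r,(l+1)^{1/2}2^l\big)\lesssim\log^3(r+2)\,\|\alpha\|_\mu.\qquad∎$$

We now turn to sampling, with smooth bumps in place of point masses.

**Definition 2.2.** A *scheme* consists of a real number $n>N$, a smooth positive function $\beta$ on $D$ of integral $1-N/n$, and independent *particles* $Y_1,\dots,Y_N$. Each $Y_j$ takes finitely many values $\kappa_{ji}$, which are smooth probability densities supported in $S$. Put
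$$\hat\mu=\beta+\frac1n\sum_jY_j,\qquad\mu=\mathbb E\hat\mu,\qquad w=\psi_{\hat\mu}-\psi_\mu,\qquad\lambda=\log(N+2).$$
We call $w$ the *error* of the scheme.

When we reveal particles in stages, each stage is conditionally a scheme: the conditional means of the particles not involved are added to $\beta$. By Lemma 2.3, every error satisfies
$$\operatorname{osc}w\lesssim\sqrt{N/n}.\tag{4}$$

A *state* $p$ assigns a probability vector $p_j=(p_{ji})_i$ to the values of each particle. Put
$$\nu_j=\sum_ip_{ji}\kappa_{ji},\qquad\pi_p=\frac1n\sum_j\nu_j,\qquad\mu_p=\beta+\pi_p,$$
$$A_p\zeta=\frac1n\sum_{j,i}\sqrt{p_{ji}}\,\zeta_{ji}\,(\kappa_{ji}-\nu_j).$$
If $\zeta_j'$ is the projection of $\zeta_j$ orthogonal to $(\sqrt{p_{ji}})_i$, then $A_p\zeta=\frac1n\sum_{j,i}\sqrt{p_{ji}}\,\zeta'_{ji}\kappa_{ji}$. Pointwise Cauchy–Schwarz therefore gives
$$\|A_p\zeta\|_{\mu_p}^2\le\int\frac{(A_p\zeta)^2}{\pi_p}\le\frac{|\zeta|^2}n.\tag{5}$$

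**Lemma 2.7.** *Let $\alpha$ be a direction. Suppose that $|\int f_{A_p\zeta}\,\alpha|\le K|\zeta|/\sqrt n$ for all states $p$ and all $\zeta$, where $f$ is computed at $\mu_p$. Then, with $\|\alpha\|_\beta^2=\int\alpha^2/\beta$,*
$$\Big\|\int w\,\alpha\Big\|_{L^{24}}\lesssim\lambda^4\Big(\frac K{\sqrt n}+\frac{\|\alpha\|_\beta}n\Big).$$

**Proof.** Start each $p_j$ at the law of $Y_j$, and run independent Wright–Fisher diffusions [7]:
$$dp_j=\sum_i\sqrt{p_{ji}}\,(e_i-p_j)\,dW_{ji}.$$
Then $d\mu_p=A_p\,dW$. Coordinates that reach zero stay there. Let $k_j(t)$ be the number of nonzero coordinates of $p_j$, and put
$$T_j=\int_0^\infty\sqrt{k_j}\,\mathbf 1_{\{k_j\ge2\}}\,dt,\qquad T=\max_jT_j.$$

On an open face with $k\ge2$ nonzero coordinates, the entropy $\mathrm{Ent}=-\sum_ip_{ji}\log p_{ji}$ has drift $-(k-1)/2$ and is at most $\log k$. So $e^{-\mathrm{Ent}/2}$ has drift at least $(k-1)/(4\sqrt k)\ge\sqrt k/8$. This function is continuous on the closed simplex, with values in $(0,1]$. Applying Itô's formula face by face gives $\mathbb ET_j\le8$ from every starting point. The strong Markov property then gives $\mathbb P(T_j>16l)\le2^{-l}$, and so $\|T\|_{L^{24}}\lesssim\lambda$.

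By time $T$ every $p_j$ is at a vertex. Since the $p_j$ are independent bounded martingales, the final value of $\mu_p$ has the law of $\hat\mu$.

Apply Itô's formula to the smooth function $p\mapsto\int\psi_{\mu_p}\alpha$. Its martingale part has quadratic variation at most $K^2T/n$. By (5) and Lemma 2.6, its drift is at most $Cn^{-1}\|\alpha\|_\beta\log^3(r+2)$ in absolute value, where $r=\sum_j(k_j-1)$. The drift vanishes after time $T$. Moreover,
$$\log^3(r+2)\lesssim\lambda^3\Big(1+\frac{\sqrt r}N\Big),\qquad\sqrt r\le\sum_j\sqrt{k_j}\,\mathbf 1_{\{k_j\ge2\}}.$$
The total drift is therefore $O(\lambda^3T\|\alpha\|_\beta/n)$. The Burkholder–Davis–Gundy inequality completes the proof. ∎

Let $[w]$ denote the Hölder seminorm of exponent $1/8$ on $S$.

**Lemma 2.8.** *Every scheme satisfies $\mathbb E[w]\lesssim\lambda^4/\sqrt n$.*

**Proof.** Let $x\ne x'\in S$, $t=|x-x'|$ and $m=t^{-1/2}$. Choose smooth probability densities $\eta,\eta'$ concentrated near $x,x'$, and let $\alpha=\eta-\eta'$. Replacing $\hat\mu$ by
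$$\frac{n\hat\mu+m\eta+m\eta'}{n+2m}$$
gives a scheme with parameters $n^+=n+2m$ and $\beta^+$, and with error $w^+$.

The replacement moves both $\hat\mu$ and $\mu$ by $O(\sqrt{m/n})$ in Hellinger distance. By Lemma 2.3, $|\int(w-w^+)\alpha|\lesssim\sqrt{tm/n}$. By (2) and (5), Lemma 2.7 applies to the new scheme with $K\lesssim\sqrt t$, and $\|\alpha\|_{\beta^+}^2\le2n^+/m$. Letting $\eta,\eta'$ shrink to point masses, we obtain
$$\|w(x)-w(x')\|_{L^{24}}\lesssim\lambda^4\,t^{1/4}/\sqrt n.$$
The Kolmogorov–Chentsov theorem applies because $\frac18<\frac14-\frac2{24}$. ∎

The next lemma shows that, in well populated squares, the exact positions of the particles have little effect. A *$\delta$-square* is a dyadic square of side $\delta$ in $S$.

**Lemma 2.9.** *Suppose that all values of each particle are supported in one $\delta$-square, which may depend on the particle. Suppose also that each square $R$ so occupied supports a smooth probability density $\eta_R$ with $\beta\ge\eta_R/(n\delta)$. Then*
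$$\mathbb E\operatorname{osc}w\lesssim\lambda^5\delta^{1/12}/\sqrt n.$$

**Proof.** We first show that at every state
$$\operatorname{osc}f_{A_p\zeta}\lesssim\lambda^{1/2}\delta^{1/6}|\zeta|/\sqrt n.\tag{6}$$
Choose a dyadic $\Delta\ge\delta$ comparable to $\delta^{1/3}$. Put a $\Delta$-square in class $l$ if the number of its particles lies in $[2^l,2^{l+1})$. Let $\zeta^l$ be the part of $\zeta$ belonging to the particles in these squares, and let $h=A_p\zeta^l$. These particles have total mass at most $2^{l+1}\Delta^{-2}/n$. By (5) and Cauchy–Schwarz,
$$\|h\|_1\lesssim\Delta^{-1}\sqrt{2^l/n}\;|\zeta^l|/\sqrt n.$$

Take two squares of class $l$. In each, average the densities $\nu_j$ of its particles, and let $\gamma$ be the difference of the two averages. Then $\|\gamma\|_{\mu_p}\lesssim\sqrt{n/2^l}$. Since $h$ has integral zero on every $\delta$-square, Lemma 2.4 and (2) give
$$\Big|\int f_h\,\gamma\Big|=\Big|\int f_\gamma\,h\Big|\lesssim\delta^{1/2}\|\gamma\|_{\mu_p}\|h\|_1\lesssim\delta^{1/2}\Delta^{-1}|\zeta^l|/\sqrt n.$$
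On each $\Delta$-square, $f_h$ oscillates by $O(\Delta^{1/2}|\zeta^l|/\sqrt n)$. Its extreme values are attained on squares of class $l$, by (2). Hence $\operatorname{osc}f_h\lesssim\delta^{1/6}|\zeta^l|/\sqrt n$. There are $O(\lambda)$ classes, and summing over them proves (6).

Fix an occupied $\delta$-square $R_0$. Apply Lemma 2.7 to $\alpha=\eta_R-\eta_{R_0}$, for which $\|\alpha\|_\beta\lesssim\sqrt{n\delta}$. It gives
$$\Big\|\int w\,(\eta_R-\eta_{R_0})\Big\|_{L^{24}}\lesssim\lambda^5\delta^{1/6}/\sqrt n.$$
Taking the maximum over at most $\delta^{-2}$ squares costs a factor $\delta^{-1/12}$. Within each square, $w$ oscillates by $O(\delta^{1/8}[w])$. Lemmas 2.1 and 2.8 finish the proof. ∎

For an integer $N\ge1$, with $\lambda=\log(N+2)$, let $\delta=\delta(N)$ be the power of $2$ in $(\lambda^{-60}/2,\lambda^{-60}]$, and let $M=\delta^{-4}$.

**Lemma 2.10.** *Consider a scheme with at most $N$ i.i.d. particles, each value being supported in some $\delta$-square. Suppose that the expected number $m_R$ of particles in each $\delta$-square $R$ is either zero or at least $M$. Then $\mathbb E\operatorname{osc}w\lesssim n^{-1/2}$.*

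**Proof.** Ignore the squares with $m_R=0$. First reveal only the square of each particle. Let $N_R$ be the count in $R$, and let $\eta_R$ be the conditional mean of a particle in $R$. This stage is a scheme with values $\eta_R$. Its error is
$$w_0=\psi_{\mu+h}-\psi_\mu,\qquad h=\frac1n\sum_R(N_R-m_R)\eta_R.$$
Let $G$ be the event that $N_R\ge m_R/2$ for all $R$. Chernoff's bound gives $\mathbb P(G^c)\le\delta^{-2}e^{-M/8}\lesssim1/N$. By (4), we may disregard $G^c$.

On $G$, split the particles of each square into two groups, each of size at least $1/\delta$. Reveal all the first groups, and then all the second groups. At each stage the other groups supply the lower bound on $\beta$ required by Lemma 2.9. Since $\lambda^5\delta^{1/12}\le1$, both stages contribute $O(n^{-1/2})$.

It remains to bound $w_0$. On $G$ we have $\mu+sh\ge\mu/2$ for $0\le s\le1$. Also $\|\eta_R\|_\mu^2\le n/M$. Taylor's formula, Lemma 2.4 and (2) give
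$$\Big|\int(w_0-f_h)(\eta_R-\eta_{R'})\Big|\lesssim\|h\|_\mu^2\sqrt{n/M}.$$
By Lemma 2.1, on $G$,
$$\operatorname{osc}w_0\lesssim\delta^{1/8}[w_0]+\|h\|_\mu^2\sqrt{n/M}+\operatorname{osc}_Sf_h.$$
The first term has mean $O(n^{-1/2})$ by Lemma 2.8. So does the second, because $\mathbb E\|h\|_\mu^2\le\delta^{-2}/n$.

For the third, let $t=|x-x'|$. The increment $f_h(x)-f_h(x')$ is a sum of independent centered variables, one for each particle. By (2), each is $O(\sqrt{t/n})$. The covariance of $h$ equals that of $A_pZ$, where $p$ is the initial state of this stage. So (2) and (5) bound the variance of the sum by $Ct/n$. Bernstein's inequality gives
$$\|f_h(x)-f_h(x')\|_{L^{24}}\lesssim\sqrt{t/n},$$
and the Kolmogorov–Chentsov theorem gives $\mathbb E\operatorname{osc}_Sf_h\lesssim n^{-1/2}$. ∎

**Proof of Theorem 2.6.** Fix $N_1$. For $N\le N_1$, let $F(N)$ be the supremum of $\sqrt n\,\mathbb E\operatorname{osc}w$ over schemes with at most $N$ i.i.d. particles, each value being supported in some $\delta(N_1)$-square. By (4), $F(N)\lesssim\sqrt N$. Put $\delta=\delta(N)$ and $L=4\delta^{-6}$. We claim that
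$$F(N)\le F(2L)+C\qquad\text{whenever }2L<N.\tag{7}$$

It suffices to consider a scheme with more than $2L$ particles. Call a $\delta$-square *light* if its expected count is less than $2M$, and *heavy* otherwise. First reveal only which particles lie in light squares. Let $N'$ and $N''$ be the light and heavy totals. The conditional mean of $\hat\mu$ is at squared Hellinger distance at most
$$\frac1n\Big((\sqrt{N'}-\sqrt{\mathbb EN'})^2+(\sqrt{N''}-\sqrt{\mathbb EN''})^2\Big)$$
from $\mu$. This has mean at most $2/n$, so by Lemma 2.3 the stage contributes $O(n^{-1/2})$.

Since $\mathbb EN'\le L/2$, we have $\mathbb P(N'>L)\le e^{-L/6}\lesssim1/N$. By (4) we may assume $N'\le L$. Revealing the light particles then contributes at most $F(L)/\sqrt n$. At least half of the particles are heavy, so each heavy square has conditional expected count at least $M$. By Lemma 2.10, revealing the heavy particles contributes $O(n^{-1/2})$. This proves (7).

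Now $2L\lesssim\log^{360}(N+2)$. For large $N$, two applications of (7) therefore reduce the argument below $\log N$. Hence $F(N)\lesssim1+\log^*N$.

Finally we remove the smoothness assumptions. Approximate $\Omega$ by smooth uniformly convex bodies of area $1$. Replace $n$ by $n+\varepsilon$, and approximate $\beta$ weakly by smooth positive functions on $D$ of the required integral. Replace each $\delta_{X_j}$ by a fixed smooth bump in the square of a fine dyadic grid that contains $X_j$. The constants remain bounded along these approximations. Theorem 2.1 and Fatou's lemma give the stated bound for the oscillation on $D$, and Lemma 2.1 extends it to the plane. ∎

From now on $\Omega$ is again an arbitrary convex body. To prove divergence, we look for a small change of density that shifts the potential by nearly a linear function, at all levels at once.

**Lemma 2.11.** *Let $P$ be a compactly supported probability measure on $\mathbb R^2$, let $e$ be a unit vector, and let $s,\tau>0$. There is $\psi^s\in\mathcal C$ such that*
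$$P^s:=\mathrm{MA}(\psi^s)=\exp\Big(\frac{\psi^s-\psi_P+s\,e\cdot y}\tau\Big)P.$$
*For $u\in\operatorname{int}\Omega$, put $a=2/\operatorname{dist}(u,\partial\Omega)$ and $\psi(y)=\psi_P(y)-u\cdot y+\varphi_P(u)\ge0$. If $as\le1/2$, then*
$$|\psi^s-\psi_P+s\,e\cdot y|\le as\,(\psi+4\tau)\quad\text{on }\mathbb R^2.\tag{8}$$

**Proof.** Consider the functions $g$ on $\operatorname{supp}P$ that vanish at a fixed point and have Lipschitz constant at most $\max_\Omega|u|$. They form a compact convex set. Map $g$ to the normalized dual potential of the probability measure proportional to $\exp((g-\psi_P+s\,e\cdot y)/\tau)P$. This map is continuous by Theorem 2.1, so Schauder's theorem gives a fixed point. Adding a constant to that potential absorbs the normalizing factor and gives $\psi^s$.

To prove (8), subtract $u\cdot y-\varphi_P(u)$ from both $\psi^s$ and $\psi_P$, so that the latter becomes $\psi$. Put
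$$\psi_\pm=(1\pm as)\psi-s\,e\cdot y+2\tau\log(1\pm as),\qquad\mathrm{MA}(\psi_\pm)=(1\pm as)^2P.$$
The function $\psi^s-\psi$ is bounded and $a\psi\ge2|y|-O(1)$. So the open sets $\{\psi^s>\psi_+\}$ and $\{\psi^s<\psi_-\}$ are bounded. Since $\psi\ge0$, the equation gives $\mathrm{MA}(\psi^s)\ge\mathrm{MA}(\psi_+)$ on the first set and $\mathrm{MA}(\psi^s)\le\mathrm{MA}(\psi_-)$ on the second. By Theorem 2.2 both sets are empty, which implies (8). ∎

**Proof of Theorem 2.5 b).** Fix $e$ and $\tau$. For large $k$, put
$$n=2^k,\qquad s=\frac{(\log k)^{1/3}}{\sqrt n},\qquad E_k=\{\operatorname{osc}(\psi_{P_n}-\psi^s)\le\tau s\}.$$
We show that almost surely $E_k$ occurs infinitely often.

Applying (8) at one fixed level shows that $dP^s/dP=1+O(s)$ uniformly. Hence $\nu_k=2P^s-P$ is a probability measure with density $1+O(s)$ with respect to $P$. Let $\mathbb P_k$ be the law under which the observations are independent, the first $n/2$ have law $P$, and the next $n/2$ have law $\nu_k$.

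Under $\mathbb P_k$ the mean of $P_n$ is $P^s$. Apply Theorem 2.6 to the first half of the sample with $\beta=\nu_k/2$, and then conditionally to the second half with $\beta=P_{n/2}/2$. This gives
$$\mathbb E_k\operatorname{osc}(\psi_{P_n}-\psi^s)=O(n^{-1/2}\log^*n)=o(s).$$
So $\mathbb P_k(E_k)\to1$.

Let $\mathcal F_k$ be generated by $X_1,\dots,X_{2^k}$, and let $g_k=\mathbb P_k(E_k\mid\mathcal F_{k-1})$. The laws $\mathbb P_k$ and $\mathbb P$ agree on $\mathcal F_{k-1}$, so $\mathbb Eg_k\to1$. Cauchy–Schwarz, applied to the likelihood ratio of the second half, gives
$$g_k^2\le(1+Cs^2)^{n/2}\,\mathbb P(E_k\mid\mathcal F_{k-1})\le k\,\mathbb P(E_k\mid\mathcal F_{k-1})$$
for large $k$. Since $(\log m)^{-1}\sum_{k\le m}g_k^2/k\to1$ in $L^1$, the series $\sum_k\mathbb P(E_k\mid\mathcal F_{k-1})$ diverges almost surely. Lévy's conditional Borel–Cantelli lemma gives $\mathbb P(E_k\text{ i.o.})=1$.

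The events $E_k$ do not depend on the level. Take any $u\in\operatorname{int}\Omega$, and suppose that $E_k$ occurs with $as\le1/2$. Let $y\in Q_{P_n}(u)$ and $x\in Q_P(u)$. Since $y$ is an empirical minimizer,
$$\psi^s(y)-u\cdot y\le\psi^s(x)-u\cdot x+\tau s.$$
Insert (8), using $\psi(x)=0\le\psi(y)$, and divide by $s$. We obtain
$$e\cdot y\ge e\cdot x-(8a+1)\tau.$$

Let $\tau$ run through a sequence tending to zero, and let $e$ run through a countable dense set of directions. Together with a), this shows that almost surely
$$\limsup_ne\cdot q_n=\max_{x\in Q_P(u)}e\cdot x$$
for all $u$, all choices of $q_n$ and, by continuity, all $e$. Thus the compact set of limit points has the same support function as $Q_P(u)$. ∎

**Remark.** Suppose that $q_n$ is chosen among the observations and that $Q_P(u)$ is a strictly convex body in the plane. Then the set of limit points is exactly its boundary. Indeed, $\psi_P$ is affine on $Q_P(u)$, so $P$ has no mass in the interior.

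In dimension $d\ge3$, a single observation can lower the dual potential locally by nearly $n^{-1/d}$, which is much more than $n^{-1/2}$. We arrange for such dips to occur close to $e_1$ at every large sample size.

**Proof of Theorem 2.5 c).** Translate $\Omega$ so that $u=0$. In this proof constants may depend on the construction, but not on $k$ or $n$.

*The distribution.* Fix a large exponent $b>24$, and then a large $k_0$. For $k\ge k_0$, put
$$y_k=(\cos k^{-10},\sin k^{-10},0,\dots,0),\quad\theta_k=k^{-12},\quad c_k=k^{-b},\quad z_k=(1-\theta_k^2/4)\,y_k.$$
Choose an orthonormal basis $\xi_1,\dots,\xi_{d-1}$ of $y_k^\perp$, and let
$$C_k=\{y_k\}\cup\Big\{\sqrt{1-\theta_k^2}\;y_k\pm\theta_k\xi_i:1\le i<d\Big\}.$$
The points of $C_k$ are unit vectors at mutual distances at least $\theta_k$. Their distance from $\pm e_1$ and from every other $C_j$ is at least a constant times $k^{-11}$.

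Let $\varphi(v)$ be the supremum of the affine functions
$$\pm e_1\cdot v,\qquad y\cdot v-2c_k\quad(y\in C_k),\qquad z_k\cdot v-c_k\qquad(k\ge k_0),$$
and let $P$ be the image of $\rho$ under $\nabla\varphi$. This family of affine functions is compact. So $P$ is carried by the compact set $\Sigma$ of their slopes, and $Q_P(0)=[-e_1,e_1]$. The point $-e_1$ is an atom of $P$ and is isolated in $\Sigma$.

Put $m=db-12(d+1)$. We claim that
$$P(\{y\})\gtrsim\theta_k^{d-1}\quad(y\in C_k),\qquad P(\{z_k\})\gtrsim c_k^d\,\theta_k^{-d-1}=k^{-m}.\tag{9}$$

For the first bound, take $v$ in a fixed annulus about $0$ inside $\Omega$, with $v/|v|$ within $\theta_k/4$ of $y$. Then $y\cdot v\ge(1-\theta_k^2/32)|v|$, while every other slope gives at most $(1-\theta_k^2/4)|v|$. The difference exceeds $2c_k$, so $\nabla\varphi(v)=y$.

For the second bound, take $c_k/\theta_k^2\le|v|\le2c_k/\theta_k^2$, with $v/|v|$ within $\theta_k/2$ of $y_k$. Then
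$$z_k\cdot v-c_k\ge(1-3\theta_k^2/8)|v|-c_k\ge|v|-\tfrac74c_k.$$
The functions with slopes in $C_k$ are at most $|v|-2c_k$. For some constant $c>0$, all the others are at most $(1-ck^{-22})|v|\le|v|-2c_k$. So $\nabla\varphi(v)=z_k$. The volumes of these two sets of $v$ give (9).

Since these affine functions touch $\varphi$, the conjugate $\psi_P$ of $\varphi$ equals $0$ at $-e_1$, equals $c_k$ at $z_k$, and equals $2c_k$ on $C_k$.

*The error at the heavier atoms.* Normalize $w_n=\psi_{P_n}-\psi_P$ to have $P$-mean zero. We show that almost surely
$$\|w_n\|_{L^2(P)}=O(n^{-2/5}).\tag{10}$$
For $2^j\le n<2^{j+1}$, partition $\Sigma$ into $\{-e_1\}$, the single points with index $k\le2^{j/10}$, and one remaining set, whose diameter is $O(1/n)$. Let
$$\chi_n^2=\sum_E\frac{(P_n(E)-P(E))^2}{P(E)},$$
summed over this partition. For a fixed partition, $\chi_n^2$ is a reverse submartingale with mean $O(2^{j/10}/n)$. By Doob's inequality, it exceeds $2^{-4j/5}$ for some $n$ in the block with probability $O(2^{-j/10})$. Hence $\chi_n=O(n^{-2/5})$ almost surely. The functions $w_n$ are uniformly Lipschitz, so Theorem 2.4 and Cauchy–Schwarz give
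$$\|w_n\|_{L^2(P)}^2\lesssim\chi_n\|w_n\|_{L^2(P)}+1/n.$$
This proves (10).

*The dip at a rare observation.* Let $J=\lceil n^{1/(m-1/2)}\rceil$. By (9), the points $z_k$ with $J\le k\le2J$ have total mass at least a constant times $\sqrt J/n$. The probability that none is among the first $n$ observations is at most $e^{-c\sqrt J}$, which is summable in $n$. So almost surely, for all large $n$, one such $z_k$ has been observed. Fix it, and put
$$t=\max_{y\in C_k}\psi_{P_n}(y)-\psi_{P_n}(z_k).$$

Every $v\in\partial\psi_{P_n}(z_k)$ satisfies $(y-z_k)\cdot v\le t$ for $y\in C_k$. The vectors $y-z_k$ are $\frac14\theta_k^2y_k$ and $-\gamma y_k\pm\theta_k\xi_i$, where $\theta_k^2/4\le\gamma\le\theta_k^2$. It follows that $t\ge0$ and
$$|y_k\cdot v|\le4t/\theta_k^2,\qquad|\xi_i\cdot v|\le5t/\theta_k.$$
This subdifferential has volume $P_n(\{z_k\})\ge1/n$. Therefore $t^d\gtrsim\theta_k^{d+1}/n$, which gives
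$$t\gtrsim c_kJ^{1/(2d)}\qquad\text{and}\qquad t\gtrsim n^{-1/d}J^{-16}.\tag{11}$$

By (9) and (10), $|w_n|=O(J^{6(d-1)}n^{-2/5})$ on $C_k\cup\{-e_1\}$. Choose $b$ so large that $J^{6(d-1)+16}=o(n^{1/15})$. Since $d\ge3$, these errors are then $o(t)$ by (11), and so is $c_k$. Thus, for all large $n$,
$$\psi_{P_n}(z_k)-\psi_{P_n}(-e_1)=-t+o(t)<0.$$

So $-e_1$ is eventually not a minimizer of $\psi_{P_n}$. By a), the minimizers in $\Sigma$ can accumulate only at $\Sigma\cap[-e_1,e_1]=\{-e_1,e_1\}$. As $-e_1$ is isolated in $\Sigma$, they all tend to $e_1$. So does their convex hull $Q_{P_n}(0)$. ∎

**Remark.** In this example $\operatorname{osc}w_n\ge(1-o(1))t$. Given $\varepsilon>0$, a large enough $b$ therefore gives $\operatorname{osc}w_n\ge n^{-1/d-\varepsilon}$ for all large $n$, almost surely. So Theorem 2.6 also fails in every dimension $d\ge3$. We do not know whether its factor $\log^*N$ can be removed in the plane.

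## References

1. R. J. Berman, Convergence rates for discretized Monge–Ampère equations and quantitative stability of optimal transport. *Found. Comput. Math.* 21 (2021).
2. V. Chernozhukov, A. Galichon, M. Hallin and M. Henry, Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45 (2017).
3. E. del Barrio, A. González-Sanz and J.-M. Loubes, Central limit theorems for semi-discrete Wasserstein distances. *Bernoulli* 30 (2024).
4. A. Delalande and Q. Mérigot, Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172 (2023); arXiv:2103.05934.
5. P. Delanoë, Classical solvability in dimension two of the second boundary-value problem associated with the Monge–Ampère operator. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 8 (1991).
6. R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23 (2013).
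7. S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
8. A. Figalli, *The Monge–Ampère Equation and Its Applications*. European Mathematical Society, 2017.
9. P. Ghosal and B. Sen, Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing. *Ann. Statist.* 50 (2022).
10. A. González-Sanz, G. Mordant and S. Sheng, Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649 (2026).
11. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.
12. M. Hallin, E. del Barrio, J. Cuesta-Albertos and C. Matrán, Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49 (2021).
13. R. Hosseini, Divergence of sample quantiles. arXiv preprint (May 2010).
14. Y. Ruan, Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272 (2026).
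15. R. Sadhu, Z. Goldfeld and K. Kato, Stability and statistical inference for semidiscrete optimal transport maps. arXiv:2303.10155 (2023).
16. J. Segers, Graphical and uniform consistency of estimated optimal transport plans. arXiv preprint (2022).
17. J. Urbas, On the second boundary value problem for equations of Monge–Ampère type. *J. Reine Angew. Math.* 487 (1997).
18. C. Villani, *Topics in Optimal Transportation*. American Mathematical Society, 2003.
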